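# Strong Solvability of Stochastic Interpolants in Hilbert Spaces: A Sharp Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

The diffusion parameter $\varepsilon$ of a stochastic interpolant does not affect its marginals, and is therefore treated as free. We show that in function space it can decide whether the sampler has a pathwise limit as the resolution grows. Consider a Gaussian prior whose covariance commutes with that of the noise. If the noise is at least as rough as the prior, the conditional bridge has a strong solution for every square-integrable posterior and every $\varepsilon>0$, with no condition on the likelihood. Otherwise, every $G_\delta$ subset of $(0,\infty)$ is exactly the set of $\varepsilon$ at which some posterior has a strong solution, although weak solutions with the correct marginals exist and are unique in law for all $\varepsilon$. Under such uniqueness no other set can occur. The positive half extends to all square-integrable data in the Cameron–Martin space, and gives an almost linear pathwise error bound without Lipschitz assumptions.

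## 1 Introduction

Stochastic interpolants (Albergo et al., 2023) generate a prescribed path of distributions through a family of SDEs indexed by a diffusion parameter $\varepsilon$. Yu et al. (2026) carried the construction to Hilbert spaces and introduced a conditional bridge SDE (CB-SDE) for Bayesian inverse problems. They obtain strong solutions for data in the Cameron–Martin space of the noise that are either bounded or strongly log-concave. For uniqueness they also assume independent coefficients. They leave open how far these assumptions can be weakened without losing well-posedness and error control.

Strong solvability has a concrete meaning here. Run the sampler on $N$ modes, keep the driving noise fixed, and let $N\to\infty$. If the paths converge, their limit is a strong solution. Without one, a fixed noise sample cannot be followed consistently through finer resolutions.

We determine which noise covariances make every posterior of a given Gaussian prior strongly solvable, when the two covariances commute. We also describe what happens for the remaining noises. There the answer can depend on $\varepsilon$ in an essentially arbitrary way. In particular, no condition on the target and the noise covariance alone can be necessary and sufficient for strong solvability at each $\varepsilon$.

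**Contributions.** (i) We prove a sharp dichotomy for Gaussian priors and characterise the possible sets of strongly solvable $\varepsilon$ (Theorem 2, Proposition 3). (ii) We show that absolute continuity alone gives a strong solution, unique in the finite-energy class, for every $\varepsilon>0$ (Theorem 5). (iii) We bound the pathwise error of a learned bridge without any Lipschitz constant (Theorem 6).

## 2 Preliminaries

### 2.1 The Conditional Bridge

Let $H$ be a separable Hilbert space and $C$ a positive-definite trace-class operator, with $Ce_i=c_ie_i$. Fix a source point $x_0$, and let $\mu$ be the conditional law of the target $x_1$. **Throughout, targets have finite second moment in $H$.** We use the schedule implemented by Yu et al. (2026):
$$x_t=(1-t)x_0+tx_1+\gamma(t)z,\qquad \gamma(t)^2=bt(1-t),\qquad z\sim \mathrm N(0,C),$$
with $z$ independent of $x_1$. For a $C$-Wiener process $W^C$, the CB-SDE starts at $X_0=x_0$ and reads
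$$dX_t=f(t,X_t)\,dt+\sqrt{2\varepsilon}\,dW^C_t,\qquad f(t,x)=\mathbb E\Big[x_1-x_0+\Big(\dot\gamma-\frac\varepsilon\gamma\Big)z\,\Big|\,x_t=x\Big].\tag{1}$$

### 2.2 Weak and Strong Solutions

**Coordinates.** Write $x^i=\langle x,e_i\rangle_H/\sqrt{c_i}$. Then $|x|^2=\sum_i(x^i)^2$ is the squared norm of the Cameron–Martin space $H_C$, whose inner product we write as $\langle\cdot,\cdot\rangle$. Let $B$ have independent standard Brownian coordinates, independent of $x_1$, and put
$$Y_s=sx_1+B_s,\qquad P^\mu_s=\operatorname{Law}(Y_s),\qquad m^\mu_s(y)=\mathbb E[x_1\mid Y_s=y].$$
We fix a Borel version of the *denoiser* $m=m^\mu$. Set
$$\lambda=\frac{2\varepsilon}b,\qquad \kappa=\frac{1+\lambda}2,\qquad s=\frac t{b(1-t)},\qquad X_t=(1-t)(x_0+b\theta_s).$$
Substitution turns (1) into
$$d\theta_s=\Big(\kappa\, m_s(\theta_s)+(1-\kappa)\frac{\theta_s}s\Big)ds+\sqrt\lambda\,dW_s.\tag{2}$$
Here $W$ has independent standard Brownian coordinates and generates the time-changed filtration of $W^C$. We read (2) coordinatewise in mild form:
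$$\theta_s=\int_0^s(r/s)^{\kappa-1}\big(\kappa\, m_r(\theta_r)\,dr+\sqrt\lambda\,dW_r\big).\tag{3}$$
Some such convention is needed: when $\lambda<1$ and $\mu$ is a point mass, one may add any multiple of $s^{1-\kappa}$ to a solution of (2). Every solution of (2) with the correct marginals satisfies (3), since then $s^{\kappa-1}\theta_s\to0$ in mean square.

**Definition 1.** A *solution* is an adapted process satisfying (3) on a filtered space where $W$ is a Brownian motion. It is *admissible* if $\theta_s\sim P_s^\mu$ for all $s$, and *strong* if it is adapted to the completed filtration of $W$. The *solvability set* is
$$\mathcal S(\mu)=\{\varepsilon>0:\text{ a strong admissible solution exists}\}.$$

Admissible solutions always exist. Each solves (1) on the closed interval $[0,1]$, with *output* $U=X_1\sim\mu$ (Lemma 7). Uniqueness in law always refers to the pair $(\theta,W)$.

The *$N$-mode sampler* is the admissible solution for the law of $(x_1^1,\dots,x_1^N)$, driven by $(W^1,\dots,W^N)$. It is strong and unique by Theorem 5. Its output, padded with zeros, is denoted by $U^{(N)}$.

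### 2.3 Challenges

**No Lipschitz bound.** The Jacobian of $m_s$ is a posterior covariance. A likelihood that is merely integrable gives no uniform bound on it.

**Only marginals are known.** For $\lambda=1$, the process $Y$ itself solves (2), and filtering theory applies. For other $\lambda$, a solution shares only its one-time marginals with $Y$.

**One target for all $\varepsilon$.** Unlike in a general SDE, the drift of a counterexample cannot be chosen freely. A single law $\mu$ fixes the drifts for all $\varepsilon$ at once.

## 3 A Dichotomy for Conditional Bridges

### 3.1 Dependence on the Diffusion Parameter

Recall that a $G_\delta$ set is a countable intersection of open sets.

**Theorem 2 (Dichotomy).** *Let $\nu=\mathrm N(0,\Sigma)$ be a Gaussian measure on $H$ with $\Sigma e_i=\sigma_ie_i$.*

*(i) Suppose $\sup_i\sigma_i/c_i<\infty$. Then $\mathcal S(\mu)=(0,\infty)$ for every target $\mu\ll\nu$, and $U^{(N)}$ converges in $L^2(\Omega;H)$ for every $\varepsilon>0$.*

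*(ii) Suppose $\sup_i\sigma_i/c_i=\infty$, and let $A\subset(0,\infty)$ be any $G_\delta$ set. There is a target $\mu$ equivalent to $\nu$, with $\mathrm{KL}(\mu\|\nu)$ as small as desired, such that $\mathcal S(\mu)=A$. More precisely:*

- *For every $\varepsilon>0$, admissible solutions exist and are unique in law.*
- *For $\varepsilon\in A$, they are strong and pathwise unique, and $U^{(N)}$ converges in $L^2(\Omega;H)$.*
- *For $\varepsilon\notin A$, the output is not a function of $W$, and no subsequence of $U^{(N)}$ converges in probability.*

*Proof.* Part (i) is a case of Theorem 5. For part (ii), see Appendix C. ∎

Case (ii) includes Matérn priors with periodised RBF noise on a torus. Taking $A=(\varepsilon_*,\infty)$, added noise restores solvability. Taking $A=(0,\varepsilon_*)$, it destroys solvability. One may also take a single point, the complement of a point, or the irrationals. The next result shows that the list is complete. For example, it excludes the rationals.

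**Proposition 3.** *For any $\mu$ and $C$, if admissible solutions are unique in law for every $\varepsilon>0$, then $\mathcal S(\mu)$ is a $G_\delta$ set.*

*Proof.* See Appendix A. ∎

The mechanism behind (ii) is as follows. When the noise is too smooth, infinitely many modes are generated one after another, from fine to coarse. We let each mode slightly change the conditional mean and variance of the next. For fixed $W$ this gives a composition of random maps, whose Lyapunov exponent has a strict minimum at a value of $\varepsilon$ that we can choose. A finite block of modes can then erase its input near that value and transmit it elsewhere.

### 3.2 Existence and Uniqueness of Strong Solutions

A *reference law* is a target $\nu$ with independent coordinates $\nu_i$ such that, for some $V<\infty$, every tilt proportional to $e^{yx-sx^2/2}\nu_i(dx)$, with $y\in\mathbb R$ and $s\ge0$, exists and has variance at most $V$. Examples are $\delta_0$, the Gaussians in Theorem 2(i), and products of laws on intervals of bounded length.

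**Hypothesis 4.** *For the reference law $\nu$, we have $P_s^\mu\ll P_s^\nu$ for all $s>0$.*

This holds if $\mu\ll\nu$. By the Cameron–Martin theorem it also holds, with $\nu=\delta_0$, whenever $\mu(H_C)=1$. It therefore covers both settings of Yu et al. (2026).

A solution of (3), with a Borel drift $n$ in place of $m$, has *finite energy* if
$$\int_0^S|n_s-m^\nu_s|^2(\theta_s)\,ds<\infty\quad\text{almost surely, for all }S<\infty.$$

**Theorem 5 (Existence and uniqueness).** *Fix a reference law $\nu$ and $\varepsilon>0$. An admissible finite-energy solution exists if and only if Hypothesis 4 holds. In that case:*

- *every finite-energy solution is admissible and strong;*
- *any two of them driven by the same $W$ coincide;*
- *$U^{(N)}\to U$ in $L^2(\Omega;H)$.*

*Proof.* See Appendix B. ∎

The target need not have finite entropy, moments in $H_C$, or independent coefficients. No uniqueness for a Fokker–Planck equation is assumed.

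## 4 Error Bounds for Learned Bridges

Girsanov's theorem compares the laws of the learned and exact bridges. The next result compares their paths under the same noise.

**Theorem 6.** *Assume Hypothesis 4, let $\theta$ be the solution from Theorem 5, and fix $S<\infty$. Let $\tilde m^j$ be Borel denoisers with*
$$\int_0^S\mathbb E\,|\tilde m^j_s-m_s|^2(Y_s)\,ds\le\delta_j^2,\qquad 0<\delta_j\to0.$$
*Let $\tilde\theta^j$ be finite-energy solutions with these drifts, driven by the same $W$ as $\theta$. Then for every $\eta>0$,*
$$\mathbb P\Big(\sup_{s\le S}|\tilde\theta^j_s-\theta_s|>\delta_j^{1-\eta}\Big)\to0.$$

*Proof.* See Appendix B.5. ∎

Both the loss and the error are measured in $H_C$. The bound of Yu et al. (2026) uses the weaker norm of $H$ for both, and is exponential in the Lipschitz constant of the network.

## 5 Related Work

**Generative models in function space.** Pidstrigach et al. (2024) prove strong well-posedness of the reverse diffusion for bounded Cameron–Martin data, and for Gaussian densities whose potential has a Lipschitz gradient. Pieper-Sethmacher and Paulin (2026) use an $h$-transform, with a reference process whose transition densities are regular. Chen and Vanden-Eijnden (2025) show that $\sup_i\sigma_i/c_i<\infty$ characterises boundedness of the ODE drift near time zero for a Gaussian target. Such a target can be sampled mode by mode whether or not the condition holds. Theorem 2 shows that the same condition is the exact threshold for solvability of all posteriors.

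**Tuning the diffusion.** Albergo et al. (2023) and Chen and Vanden-Eijnden (2026) optimise the diffusion coefficient in finite dimensions through relative entropy bounds. We know of no earlier example in which strong solvability varies within such a family with fixed marginals.

**Filtering.** At $\varepsilon=b/2$, equation (2) is stochastic localization (Eldan, 2013), and strong solvability is an instance of the innovations problem. Allinger and Mitter (1981) solved that problem for independent signals with finite expected energy, and Üstünel (2015) gave an entropy criterion. Lemma 11 is related to Allinger and Mitter's comparison of two likelihoods. Nam et al. (2022) construct a strong solution for the Ising model on a tree. Our proof of Theorem 5 also uses the forward–backward decomposition of Lyons and Zheng (1988) and the logarithmic functional of Crippa and De Lellis (2008). Its main new ingredient is Lemma 10.

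**Equations without strong solutions.** Carrying information from time zero through fractional parts is the idea of Tsirelson (1975). Dubins et al. (1996) showed that an equivalent change of measure can make a filtration non-Brownian. Luo and Zhao (2026) use a positive Lyapunov exponent to exclude strong solutions for a critical drift in $\mathbb R^d$. Our construction combines these themes under the constraint that the drift comes from the denoiser of one fixed law.

## 6 Conclusion

For a Gaussian prior commuting with the noise, all posteriors are strongly solvable exactly when the noise is at least as rough as the prior. Beyond that threshold, solvability can depend on $\varepsilon$ through any $G_\delta$ set.

The likelihoods in Theorem 2(ii) are specially constructed and discontinuous, and we do not claim that common PDE posteriors behave this way. The ODE case $\varepsilon=0$, non-commuting priors, and a version of Theorem 6 for the $H$-norm loss are not treated.

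---

# Appendix

## Outline of Appendix

- Appendix A constructs weak solutions and proves Proposition 3.
- Appendix B proves Theorems 5 and 6.
- Appendix C proves Theorem 2(ii).

The constant $K$ may change from line to line. In Appendices A and B it depends only on $\lambda$, $S$ and $V$, never on the dimension. We often use the Cauchy–Schwarz bound
$$\Big|\int_0^s(r/s)^{\kappa-1}g_r\,dr\Big|^2\le\frac s\lambda\int_0^s|g_r|^2\,dr.\tag{4}$$
By Doob's inequality on dyadic intervals, the supremum over $[0,S]$ of each coordinate of the noise term in (3) has second moment $O(S)$, locally uniformly in $\lambda$.

A solution that is measurable with respect to the whole path $W$ is strong. Indeed, the increments of $W$ after time $s$ are independent of $(\theta,W)$ up to time $s$.

## A Weak Solutions

**Lemma 7.**

*(a) For an admissible solution, $\theta_s/s$ converges almost surely in $H$ to some $U\sim\mu$, and $\|\theta^i_s/s-U^i\|_{L^2}\le(2\kappa+\sqrt\lambda)/\sqrt s$.*

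*(b) Every target on $\mathbb R^d$ has an admissible solution.*

*(c) Let $\lambda_N\to\lambda>0$. Let $(\theta^N,W^N)$ be admissible at $\lambda_N$, either for $\mu$ or for its first $N$ coordinates, with denoiser $m^N$. Along a subsequence, $(\theta^N,W^N,m^N(\theta^N))$ converges in law, coordinatewise in $C_{\rm loc}\times C_{\rm loc}\times L^2_{\rm loc}$, to $(\theta,W,m(\theta))$, where $\theta$ is admissible for $\mu$ at $\lambda$.*

*Proof.* (a) The process $U_s=\theta_s/s$ satisfies
$$dU_s=\kappa(m_s-U_s)\,ds/s+\sqrt\lambda\,dW_s/s.$$
Since $m_s(Y_s)-Y_s/s=-\mathbb E[B_s/s\mid Y_s]$, each coordinate of $m_s-U_s$ has $L^2$ norm at most $s^{-1/2}$, and its $H$-norm has $L^2$ norm at most $(\operatorname{Tr}C/s)^{1/2}$. Integrate over $[s,\infty)$. Also $\mathbb E\int_0^1\|f(t,X_t)\|_H\,dt<\infty$, because $\dot\gamma-\varepsilon/\gamma$ is integrable. So (1) holds on $[0,1]$.

(b) The density $p_s$ of $Y_s$ satisfies $\nabla\log p_s=m_s-y/s$ and $\partial_sp=\frac12\Delta p-\nabla\cdot(mp)$. The drift in (2) equals
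$$\mathsf b=m+\tfrac{\lambda-1}2\nabla\log p,$$
so $p$ also solves the Fokker–Planck equation of (2). Moreover $\int_0^S\mathbb E|\mathsf b_s(Y_s)|\,ds<\infty$. The superposition principle (Trevisan, 2016, Theorem 2.5) states that a weakly continuous probability solution with integrable coefficients is the family of marginals of a weak solution of the SDE. Apply it on successive intervals and concatenate.

(c) Each coordinate of the drift is bounded in $L^2(ds\otimes\mathbb P)$ on bounded intervals. Tightness follows from (4) near $0$ and from (2) elsewhere. By Skorokhod's theorem, assume $(\theta^N,W^N)\to(\theta,W)$ almost surely. The marginals, and the independence of future increments from the past, pass to the limit.

Let $\bar m^k_s=\mathbb E[x_1^i\mid Y_s^1,\dots,Y_s^k]$ with $k\ge i$. This is a continuous function of the observations. Hence $\bar m^k(\theta^N)\to\bar m^k(\theta)$ pointwise, and also in $L^2(ds\otimes\mathbb P)$ because the norms agree. By admissibility and martingale convergence, $\bar m^k(\theta^N)$ is close in $L^2$ to the $i$th coordinate of $m^N(\theta^N)$ for large $k$, uniformly in $N\ge k$. The same holds for $\theta$ and $m$. So the drifts converge. Equation (2) passes to the limit for $s>0$, and admissibility gives (3). ∎

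**Proof of Proposition 3.** By Lemma 7(c) and uniqueness, the law of $(\theta,W)$ is weakly continuous in $\lambda$. Take bounded continuous functions $f_1,f_2,\dots$ separating paths, and set
$$v_j(\lambda)=\inf_g\mathbb E_\lambda|f_j(\theta)-g(W)|^2,$$
where $g$ ranges over bounded continuous functions. Each $v_j$ is upper semicontinuous. The solution is strong exactly when all $v_j$ vanish, that is, on the $G_\delta$ set $\bigcap_{j,l}\{v_j<1/l\}$. ∎

## B Proofs of Theorems 5 and 6

The denoiser $m^\nu$ acts coordinatewise and is $V$-Lipschitz. By (4), the equation with drift $m^\nu$ has a unique strong solution, which is admissible for $\nu$ by Lemma 7(b). Fix $S$, and put $T=S+1$ and $q=\max(1-\kappa,0)<\frac12$.

### B.1 Comparison of Laws

**Lemma 8.** *On $[0,S]$, the law of any finite-energy solution is absolutely continuous with respect to that of the reference solution. If $\theta,\theta'$ are finite-energy solutions with drifts $n,n'$, then for $0<\delta\le1$,*
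$$\mathrm{TV}(\operatorname{Law}\theta,\operatorname{Law}\theta')\le\mathbb P\Big(\int_0^S|n-n'|^2(\theta_s)\,ds>\delta^2\Big)+K\delta.$$

*Proof.* Put $u=\kappa(n-m^\nu)/\sqrt\lambda$. Then $\theta$ solves the reference equation driven by $\bar W=W+\int u\,ds$. Apply Girsanov's theorem up to the time when $\int|u|^2$ reaches $l$, and let $l\to\infty$. This gives the density
$$D=\mathbf 1\Big\{\int_0^S|u|^2<\infty\Big\}\exp\Big(\int_0^S\langle u,d\bar W\rangle-\frac12\int_0^S|u|^2\Big).$$
Define $u'$ and $D'$ likewise. Under the law of $\theta$, on the event $\int|u'-u|^2<\infty$,
$$\log(D'/D)=\int\langle u'-u,dW\rangle-\tfrac12\int|u'-u|^2.$$
The distance equals $\mathbb E(1-D'/D)_+$. Stop when $\int|n-n'|^2$ exceeds $\delta^2$, and use $(1-e^x)_+\le|x|$ and Itô's isometry. ∎

### B.2 A Maximal Inequality

In B.2 and B.3 we work in $\mathbb R^d$, with a target $\pi$, its denoiser $m$, and the first $d$ factors of $\nu$. Write $Z_s=dP_s^\pi/dP_s^\nu$.

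**Lemma 9.** *Let $\theta$ be admissible for $\pi$.*

*(a) Let $g\ge0$, $\eta=\mathbb Eg(Y_T)$ and $h_s(y)=\mathbb E[g(Y_T)\mid Y_s=y]$. Then $\mathbb P(\sup_{0<s<T}h_s(\theta_s)>\frac12)\le K\sqrt\eta$.*

*(b) $\mathbb P(\sup_{0<s<T}Z_s(\theta_s)>L)\le K\,\mathbb P(Z_T(Y_T)>L/2)^{1/2}$.*

*(c) If $\pi'$ is another target and $\eta=\|P_T^\pi-P_T^{\pi'}\|_{L^1}$, then*
$$\mathbb P\Big(\int_0^T|m-m^{\pi'}|^2(\theta_s)\,ds>x\Big)\le K(\sqrt\eta+\eta/x).$$

*Proof.* (a) We may assume $\eta\le1$. The process $Y$ is Markov with space-time generator $\mathcal G=\partial_s+m\cdot\nabla+\frac12\Delta$. The function $h$ is smooth for $0<s<T$, and $\mathcal Gh=0$. For $F=1-e^{-h}$ we have $\mathcal GF=-\frac12e^{-h}|\nabla h|^2\le0$. Itô's formula along $Y$ gives
$$\int_0^T\mathbb E|\nabla F_s|^2(Y_s)\,ds\le2\eta.\tag{5}$$
By admissibility, (5) also holds along $\theta$.

On $[s_0,s_1]\subset(0,T)$, the process $\theta$ is a diffusion with smooth drift $\mathsf b$ and $\mathbb E\int|\mathsf b|^2<\infty$. Its time reversal is therefore a diffusion with drift $-\mathsf b+\lambda\nabla\log p$ (Föllmer, 1985). With $\mathcal L=\frac12(\Delta+\nabla\log p\cdot\nabla)$, the forward and backward generators are
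$$\mathcal G+(\lambda-1)\mathcal L\qquad\text{and}\qquad-\mathcal G+(\lambda+1)\mathcal L.$$
Apply Itô's formula in both directions and eliminate $\mathcal LF$:
$$F_s(\theta_s)-F_{s_0}(\theta_{s_0})=\int_{s_0}^s\mathcal GF\,dr+\frac{\lambda+1}{2\lambda}M_{s_0,s}-\frac{\lambda-1}{2\lambda}\hat M_{s_0,s}.$$
Here $M$ and $\hat M$ are increments of a forward and a backward martingale, each of total variance at most $2\lambda\eta$ by (5). Doob's inequality gives $\mathbb E\sup F\le\eta+K\sqrt\eta$. Let $s_0\downarrow0$ and $s_1\uparrow T$.

(b) Take $g=\mathbf 1\{Z_T>L/2\}$. Bayes' formula gives $1-h_s\le L/(2Z_s)$, so $Z_s>L$ implies $h_s>\frac12$.

(c) The ratio $\varrho_s=dP_s^{\pi'}/dP_s^\pi$ is a martingale along $Y$, and $\nabla\log\varrho=m^{\pi'}-m$. By (a) with $g=|\varrho_T-1|$, we have $\sup_s|\varrho_s(\theta_s)-1|\le\frac12$ outside an event of probability $K\sqrt\eta$. Itô's formula along $Y$ for $\sqrt{1+(\varrho-1)^2}-1$ gives
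$$\int_0^T\mathbb E\Big[|\nabla\log\varrho_s|^2\,\mathbf 1\{|\varrho_s-1|\le\tfrac12\}\Big]ds\le K\eta.$$
This involves only marginals, so it holds along $\theta$. Apply Markov's inequality. ∎

### B.3 A Logarithmic Bound on the Posterior Spread

Put $\phi_\delta(x)=\min(x^2,|x|/\delta)$ and
$$\omega_\delta(s,y)=\sup_{|e|\le1}\mathbb E\big[\phi_\delta(\langle e,x_1-m^\nu_s(y)\rangle)\,\big|\,Y_s=y\big].$$
This quantity replaces the Lipschitz constant of $m$.

**Lemma 10.** *Let $L>1$, $\eta_L=\mathbb P(Z_T(Y_T)>L)$ and $\delta\le\frac12$. With $K_L$ depending only on $\lambda,S,V,L$,*
$$\int_0^S\mathbb E\big[\omega_{\delta s^q}(s,Y_s)\,\mathbf 1\{Z_s(Y_s)\le L\}\big]ds\le K\eta_L\log\frac1\delta+K_L\sqrt{\log\frac1\delta}.$$

*Proof.* Let $\mathbb P$ and $\mathbb Q$ be the laws of $(x_1,B)$ with $x_1\sim\pi$ and $x_1\sim\nu$ respectively. Choose a measurable maximiser $e_s=e_s(Y_s)$ in $\omega_{\delta s^q}$, and put
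$$\zeta_s=\langle e_s,x_1-m_s^\nu(Y_s)\rangle,\qquad \tau=\sup\{s\in(0,T]:Z_s(Y_s)\le L\},$$
with $\sup\emptyset=0$. It suffices to bound $\mathbb E\int_0^{\tau\wedge S}\phi_{\delta s^q}(\zeta_s)\,ds$.

We have $\mathbb P(\tau<T)=\eta_L$. The process $Z_s(Y_s)$ is the continuous likelihood ratio of the path of $Y$. Stopping it at the first time from $t>0$ onwards at which it is at most $L$ gives
$$\mathbb E_{\mathbb P}[G;\tau\ge t]\le L\,\mathbb E_{\mathbb Q}G\tag{6}$$
for every nonnegative function $G$ of $(Y_r)_{r\le t}$.

With $h_j=T2^{-j}$, we claim that for all $j\ge1$,
$$M_j:=\mathbb E\int_0^S\zeta_s^2\,\mathbf 1\{s\le\tau-2h_j\}\,ds\le K\eta_Lj+K_L.\tag{7}$$
For an interval $I$ to the right of $s$, write $Y(I)$ and $B(I)$ for the increments over $I$. Then
$$\zeta_s=\Big\langle e_s,\frac{Y(I)}{|I|}-m_s^\nu(Y_s)\Big\rangle-\Big\langle e_s,\frac{B(I)}{|I|}\Big\rangle.\tag{8}$$

**Step 1: The event $\tau=T$.** Take $I=[s,s+1]$. The first term of (8) has second moment at most $1+V$ under $\mathbb Q$, and the second at most $1$ under $\mathbb P$. By (6), this event contributes at most $K_L$ to $M_j$.

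**Step 2: The event $\tau<T$.** Split it into the $2^j$ events $E_t=\{t\le\tau<t+h_j\}$, where $t\in h_j\mathbb Z\cap[0,T)$. Let $p_t=\mathbb P(E_t)$. On $E_t$, only times $s<t-h_j$ contribute, so we may take $t>0$.

These times are covered by $I_l=[t(1-2^{1-l}),t(1-2^{-l}))$ for $1\le l\le j$. For $s\in I_l$, use (8) with $I=I_{l+1}$. Let $G_t$ and $G_t'$ be the integrals over $I_1\cup\dots\cup I_j$ of the squares of the first and second terms.

The contribution of $I_l$ to $G_t'$ is twice the average over $s\in I_l$ of $\langle e_s,B(I_{l+1})\rangle^2/|I_{l+1}|$. Given the past at the end of $I_l$, each of these variables is the square of a centred Gaussian of variance at most one. Jensen's inequality and successive conditioning give
$$\mathbb E\,e^{G_t'/8}\le2^{j/2}$$
under both $\mathbb P$ and $\mathbb Q$.

Under $\mathbb Q$, the bound on tilted variances makes $\zeta_s$ subgaussian with variance proxy $V$. Since $G_t\le2G_t'+2\int_0^T\zeta_s^2\,ds$, Jensen's inequality and Cauchy–Schwarz give $\mathbb E_{\mathbb Q}e^{G_t/K}\le2^j$ for suitable $K$.

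Now $G_t$ is a function of $(Y_r)_{r\le t}$. So (6) gives $\mathbb E_{\mathbb P}[e^{G_t/K};E_t]\le L2^j$. Jensen's inequality conditional on $E_t$ yields
$$\mathbb E_{\mathbb P}[G_t+G_t';E_t]\le Kp_t\log(L2^j/p_t).$$
Finally $\sum_tp_t=\eta_L$ and $\sum_tp_t\log(1/p_t)\le\eta_Lj\log2+1$. This proves (7).

**Step 3: Times close to $\tau$.** Let $J=\lceil\log_2(1/\delta)/(\frac12-q)\rceil$. Times $s\le\tau-2h_J$ contribute at most $M_J$. For $j\ge J$, the interval $(\tau-2h_j,\tau-2h_{j+1}]$ has length $h_j$. On it, use $\phi_{\delta s^q}(\zeta)\le|\zeta|/(\delta s^q)$. By Cauchy–Schwarz it contributes at most $K\delta^{-1}2^{-j(1/2-q)}M_{j+1}^{1/2}$. By (7), these terms sum to at most $K_L\sqrt J$. ∎

**Lemma 11.** *For all $s,\delta>0$ and $y,v\in\mathbb R^d$,*
$$\langle v,m_s(y+v)-m_s(y)\rangle\le9(\delta^2+|v|^2)\big(\omega_\delta(s,y)+\omega_\delta(s,y+v)+V\big).$$

*Proof.* Draw $x$ and $x'$ independently from the posteriors at $y$ and $y+v$, and put $D=\langle v,x'-x\rangle$. The second posterior is the tilt of the first by $e^{\langle v,\cdot\rangle}$. So the law of $(x,x')$ has density $1+\tanh(D/2)$ with respect to its symmetrisation. The left side is therefore
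$$\mathbb ED=\mathbb E[D\tanh(D/2)]\le\mathbb E\phi_1(D).$$
Write
$$D=\langle v,x'-m_s^\nu(y+v)\rangle-\langle v,x-m_s^\nu(y)\rangle+\langle v,m_s^\nu(y+v)-m_s^\nu(y)\rangle.$$
The last term is at most $V|v|^2$ in absolute value. The value of $\phi_1$ at a sum of three terms is at most nine times the sum of its values. Finally, with $\rho^2=\delta^2+|v|^2$, we have $\phi_1(\langle v,\cdot\rangle)\le\rho^2\phi_\delta(\langle v/\rho,\cdot\rangle)$. ∎

### B.4 Stability

Assume Hypothesis 4. Let $\mu^k$ be the product of the law of the first $k$ coordinates under $\mu$ with $\bigotimes_{i>k}\nu_i$. Let $m^k$ be its denoiser and $\theta^k$ an admissible solution. It has finite energy, since $m^k-m^\nu$ has at most $k$ nonzero coordinates, each square integrable.

**Lemma 12.** *For every $\eta\in(0,1)$ there is $\delta_0>0$ with the following property. For all $\delta\le\delta_0$, all $k$, and every finite-energy solution $\theta'$ with drift $n$ driven by the same $W$ as $\theta^k$,*
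$$\mathbb P\Big(\sup_{s\le S}|\theta'_s-\theta^k_s|>\delta^{1-\eta}\Big)\le\eta+2p,\qquad p=\mathbb P\Big(\int_0^S|n-m^k|^2(\theta'_s)\,ds>\delta^2\Big).$$

*Proof.* Let $Z^k$ and $\omega^k$ be the quantities of B.2 and B.3 for the first $k$ coordinates. The densities $Z^k_T$ are conditional expectations of $dP_T^\mu/dP_T^\nu$, so they are uniformly integrable. Hence $\sup_k\mathbb P(Z_T^k(Y_T)>L)\to0$ as $L\to\infty$.

Put $\eta'=\eta/(36\kappa)$. Combine Lemmas 9(b) and 10 with Markov's inequality, taking first $L$ large and then $\delta_0$ small. For all $k$, with probability at least $1-\eta/3$,
$$\int_0^S\omega^k_{\delta s^q}(s,\theta_s^k)\,ds\le\eta'\log(1/\delta).\tag{9}$$
By Lemma 8, the same bound holds for $\theta'$ with probability at least $1-\eta/3-p-K\delta$. Work on the event where both bounds hold and $\int_0^S|n-m^k|^2(\theta')\le\delta^2$. For small $\delta_0$, its complement has probability at most $\eta+2p$.

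Let $v=\theta'-\theta^k$ and $\Delta=n(\theta')-m^k(\theta^k)$. Apply (4) and Grönwall's inequality in each coordinate, using that $m^\nu$ is Lipschitz, and sum. Finite energy then gives $\Delta\in L^2(0,S;H_C)$ and $|v_s|=O(\sqrt s)$. So $w_s=s^{-q}v_s$ vanishes at $0$. Since $1-\kappa-q\le0$, equation (2) gives
$$\frac d{ds}\log\Big(1+\frac{|w|^2}{\delta^2}\Big)\le\frac{2\kappa\langle v,\Delta\rangle}{(\delta s^q)^2+|v|^2}.$$

Split $\Delta=(n-m^k)(\theta')+\big(m^k(\theta')-m^k(\theta^k)\big)$. The first part contributes at most $\kappa|n-m^k|(\theta')/(\delta s^q)$, whose integral is at most $K$ because $q<\frac12$. For the second part, use Lemma 11 in the first $k$ coordinates and the Lipschitz bound in the rest. With (9),
$$\log(1+|w_s|^2/\delta^2)\le36\kappa\eta'\log(1/\delta)+K.$$
Thus $|v_s|\le K\delta^{1-\eta/2}\le\delta^{1-\eta}$ for small $\delta$. ∎

### B.5 Conclusion of the Proofs

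**Proof of Theorem 5.** Necessity of Hypothesis 4 follows from Lemma 8. Now assume it.

**Step 1: The approximations are strong.** By Lemma 8 with $\delta\to0$, all finite-energy solutions for $\mu^k$ have the same law, so they are admissible. Lemma 12 with $n=m^k$ gives pathwise uniqueness. Weak existence and pathwise uniqueness imply strong existence (Yamada–Watanabe; see Kurtz, 2007). So $\theta^k$ is a fixed adapted function of $W$.

**Step 2: Existence.** Let $\theta$ be a limit in law of $\theta^N$, as in Lemma 7(c). Put $\eta_k=\|P_T^\mu-P_T^{\mu^k}\|_{L^1}$, which tends to $0$ by martingale convergence. Apply Lemma 9(c) to the first $N$ coordinates of $\mu$ and $\mu^k$, and let $N\to\infty$. Lower semicontinuity gives
$$\mathbb P\Big(\int_0^S|m-m^k|^2(\theta_s)\,ds>x\Big)\le K(\sqrt{\eta_k}+\eta_k/x).\tag{10}$$
Since $\int_0^S|m^k-m^\nu|^2(\theta_s)\,ds$ has finite mean, letting $k\to\infty$ shows that $\theta$ has finite energy.

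**Step 3: Uniqueness.** By Lemma 8, every finite-energy solution has the law of $\theta$. It is therefore admissible and satisfies (10). By Lemma 12, it is the limit in probability of $\theta^k(W)$. So it is strong and unique.

The first $k$ coordinates of $\theta^k$ form the $k$-mode sampler. By Lemma 7(a), $U^{(k)}\to U$ coordinatewise in probability. Each coordinate eventually has the same law as its limit, and $\mathbb E\|U\|_H^2<\infty$. So the convergence holds in $L^2(\Omega;H)$. ∎

**Proof of Theorem 6.** Assume $\eta<1$ and put $\delta=\delta_j^{1-\eta/3}$. By Markov's inequality and (10), for suitable $k=k(j)$ the bounds
$$\int_0^S|\tilde m^j-m|^2\le\delta^2/4,\qquad\int_0^S|m-m^k|^2\le\delta^2/4$$
hold along $\theta$ with probability tending to one. By Lemma 8, the total variation distance between the laws of $\theta$ and $\tilde\theta^j$ tends to zero, so the same is true along $\tilde\theta^j$. Apply Lemma 12, with any parameter smaller than $\eta/3$, to both processes. Each lies within $\delta^{1-\eta/3}$ of $\theta^k$ with probability tending to one. Finally, $2\delta^{1-\eta/3}\le\delta_j^{1-\eta}$ for large $j$. ∎

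## C Proof of Theorem 2(ii)

We regard $A$ as a set of values of $\lambda$. A *step function* takes finitely many values and has locally finitely many jumps.

### C.1 A Tunable Lyapunov Exponent

Fix $u>0$. For the scalar target $\mathrm N(uy,e^{2y})$, with $y\in[0,1]$, equation (2) is linear. In the notation of Lemma 7(a), $m_s-U_s=(uy-U_s)/(1+e^{2y}s)$. Solving it, the output is
$$\Gamma(y)=uy+\sqrt\lambda\int_0^\infty\big(1+e^{-2y}/s\big)^{-\kappa}\,\frac{dW_s}s.\tag{11}$$
The derivatives in $y$ of the integral are Wiener integrals with bounded variances. So $\Gamma$ has a smooth version, and $\sup_y|\Gamma''(y)|$ is bounded in $L^2$, locally uniformly in $\lambda$.

The law of $\Gamma(y)$ does not depend on $\lambda$, but the law of its derivative does:
$$\Gamma'(y)\sim\mathrm N\big(u,e^{2y}\varsigma(\lambda)^2\big),\qquad\varsigma(\lambda)^2=4\kappa^2\lambda\int_0^\infty\frac{x^2\,dx}{(1+x)^{2\kappa+2}}=\frac{2(\lambda+1)}{\lambda+2}.$$
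Note that $\varsigma$ is strictly increasing. For a standard Gaussian $G$, define
$$\chi_u(\lambda)=\mathbb E\log|u+\varsigma(\lambda)G|.$$

**Lemma 13.** *For each $\lambda_0>0$ there is $u>0$ such that $\chi_u$ is strictly decreasing on $(0,\lambda_0]$ and strictly increasing on $[\lambda_0,\infty)$.*

*Proof.* Let $F(x)=\mathbb E\log|x+G|$. Its derivative is given by Dawson's integral,
$$F'(x)=e^{-x^2/2}\int_0^xe^{t^2/2}\,dt,\qquad\text{so}\qquad F''=1-xF'.$$
The function $F'$ is positive on $(0,\infty)$ and vanishes at both ends. At any positive zero of $F''$ we have $F'''=-F'<0$. So $F''$ has exactly one positive zero $x_*$, where it changes from positive to negative.

Now $\chi_u=\log\varsigma+F(u/\varsigma)$ has derivative $F''(u/\varsigma)$ with respect to $\log\varsigma$. Take $u=x_*\varsigma(\lambda_0)$. ∎

### C.2 A Block That Erases or Transmits Its Input

Write $[Q]=\{0,\dots,Q-1\}$.

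**Lemma 14.** *Let $I,J\subset(0,\infty)$ be compact, with $\sup_I\chi_u<\inf_J\chi_u$. Let $Q,Q'\ge8$ and $\eta\in(0,1)$. There are $M\ge2$, $\beta>0$, and step functions $h:\mathbb R\to[0,1]$ and $g:\mathbb R\to[Q]$ with the following properties. For independent copies $\Gamma_j$ of (11), put*
$$\Phi(a)=g\circ\Gamma_M\circ h\circ\cdots\circ h\circ\Gamma_1(\beta a),\qquad a\in[Q'].$$

*(i) $M(1+u)\max(\beta Q',\sup h)\le\eta$.*

*(ii) For $\lambda\in I$, the map $\Phi$ is constant with probability at least $1-\eta$.*

*(iii) For $\lambda\in J$ and $a\ne a'$, we have $\mathbb P(\Phi(a)=\Phi(a'))\le3/Q$.*

*(iv) The image under $g$ of any Gaussian law of variance at least one has no atom larger than $2/Q$.*

*Proof.* Choose $\ell$ with $\sup_I\chi_u<\ell<\inf_J\chi_u$. For $\delta\in(0,1)$ define
$$z_1=0,\qquad z_{j+1}=\Gamma_j(z_j)\bmod\delta\in[0,\delta),\qquad\Pi_j=\Gamma_1'(z_1)\cdots\Gamma_j'(z_j).$$
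Given $\Gamma_1,\dots,\Gamma_{j-1}$, the variable $\log|\Gamma_j'(z_j)|$ has bounded variance. Its conditional mean tends to $\chi_u(\lambda)$ as $\delta\to0$, uniformly in $j$ and $\lambda$. By Chebyshev's inequality, as $M\to\infty$,
$$e^{-M\ell}|\Pi_M|\to0\ \text{ for }\lambda\in I,\qquad e^{-M\ell}|\Pi_{M-1}|\to\infty\ \text{ for }\lambda\in J.\tag{12}$$
Both limits hold in probability, uniformly in $\lambda$ and in all sufficiently small $\delta$.

We choose $M$ large, then $\delta\le\eta/(M(1+u))$ small, and finally $\beta$ small. Put
$$h(x)=\beta^2\Big\lfloor\frac{x\bmod\delta}{\beta^2}\Big\rfloor,\qquad g(x)=\Big\lfloor\frac x{\beta e^{M\ell}}\Big\rfloor\bmod Q.$$
Property (i) is immediate. A Gaussian whose variance tends to infinity becomes uniform modulo $Q$ in total variation, uniformly in its mean. This gives (iv).

Let $\xi_j(a)$ be the value produced by $\Gamma_j$ in the composition defining $\Phi(a)$. Each $\Gamma_j(z_j)$ is conditionally Gaussian with variance at least one. So its distance from $\delta\mathbb Z$ exceeds $\sqrt\beta$ with probability tending to one as $\beta\to0$. Taylor's formula and induction on $j$ give, uniformly for $\lambda\in I\cup J$,
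$$\xi_j(a)=\Gamma_j(z_j)+\beta a\Pi_j+O_{\mathbb P}(\beta^2).$$
Therefore
$$\frac{\xi_M(a)-\xi_M(a')}{\beta e^{M\ell}}=(a-a')e^{-M\ell}\Pi_M+O_{\mathbb P}(\beta).\tag{13}$$

For $\lambda\in I$, all the differences (13) are small by (12), while $\xi_M(0)/(\beta e^{M\ell})$ is nearly uniform modulo one. So all the integer parts agree with high probability, which is (ii).

For $\lambda\in J$, condition on $\Gamma_1,\dots,\Gamma_{M-1}$. The main term of (13) is then Gaussian, and by (12) its variance is large with high probability. Equal outputs force (13) to lie within distance one of $Q\mathbb Z$. The probability of this is at most $2/Q$ plus an arbitrarily small error, which is (iii). ∎

### C.3 Construction of the Posterior

**Choice of blocks.** Write $A=\bigcap_lO_l$ with $O_l$ open and decreasing. Replacing $O_l$ by $O_l\cup(0,1/l)$, we may assume it is nonempty.

Cover each $O_l$ by countably many compact intervals $I$, with open neighbourhoods $I'\subset O_l$, so that each point lies in only finitely many of these $I'$. By Lemma 13 and compactness, we can subdivide each $I$ finitely, keeping its $I'$, so that every piece has a slope $u$ with $\sup_I\chi_u<\inf_{(0,\infty)\setminus I'}\chi_u$.

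Enumerate the resulting pairs, over all $l$, as $(I_k,I_k')_{k\ge1}$. Put $J_k=[1/k,k]\setminus I_k'$. Then
$$\lambda\in A\ \Rightarrow\ \lambda\in I_k\text{ infinitely often},\qquad\lambda\notin A\ \Rightarrow\ \lambda\in J_k\text{ for all large }k.\tag{14}$$

Fix $\eta_0\in(0,1)$ and put $Q_k=2^{k+2}$. Apply Lemma 14 to $I_k,J_k$ with $Q=Q_k$, $Q'=Q_{k+1}$ and $\eta=\eta_02^{-k}$. This defines *block $k$*, with data $M_k,\beta_k,g_k,\Phi_k$.

Let $n_k=M_1+\dots+M_k$. Block $k$ occupies the *levels* $n_{k-1}<n\le n_k$, traversed downwards. For such $n$, let $u_n$ be the slope of the block. Let $h_n$ be the block's function $h$ if $n<n_k$, and put $h_{n_k}=\beta_kg_{k+1}$. Then
$$\sum_n(1+u_n)\sup h_n\le\eta_0.\tag{15}$$

**The measure.** We will choose distinct modes $i_1,i_2,\dots$ with $R_n=(\sigma_{i_n}/c_{i_n})^{1/2}$ increasing rapidly. This is the only use of the assumption $\sup_i\sigma_i/c_i=\infty$.

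Under $\nu$, the variables $\xi_n=x^{i_n}/R_n$ are independent standard Gaussians. Put
$$y_n=h_n(\xi_{n+1}),\qquad D_n=\frac{d\,\mathrm N(u_ny_n,e^{2y_n})}{d\,\mathrm N(0,1)}(\xi_n),\qquad\frac{d\mu}{d\nu}=\prod_{n\ge1}D_n.$$
Integrating out $\xi_1,\xi_2,\dots$ in order shows that each partial product is a probability density, and that consecutive partial products differ in $L^1(\nu)$ by $\mathbb E_\nu|D_n-1|$. This quantity and $\mathbb E_\nu|\log D_n|$ are both $O((1+u_n)\sup h_n)$. By (15), the product converges in $L^1(\nu)$ to a strictly positive density.

The chain rule and lower semicontinuity give $\mathrm{KL}(\mu\|\nu)=O(\eta_0^2)$. Under $\mu$,
$$\xi_n\mid(\xi_j)_{j>n}\ \sim\ \mathrm N(u_ny_n,e^{2y_n}),$$
and the unused modes keep their independent prior laws. In particular, $\mu$ has finite second moment, and the law of $(\xi_n)$ does not depend on the $R_n$.

### C.4 Separation of Scales

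Let $\Gamma_n$ be (11) with slope $u_n$, driven by the Brownian motion $R_nW^{i_n}_{s/R_n^2}$. Let $T_n=h_{n-1}\circ\Gamma_n$, viewed as a map on the finite range of $h_n$. These maps are independent. For $k\ge2$, their composition over block $k$ is $\beta_ka\mapsto\beta_{k-1}\Phi_k(a)$.

For an admissible solution, define $\xi_n$ and $y_n$ from its output $U\sim\mu$. Write $\theta^{[n]}=(\theta^{i_1},\dots,\theta^{i_n})$.

**Lemma 15.** *The modes $i_n$ and times $r_n\downarrow0$ can be chosen with the following property. For $n\ge2$ and $\lambda\in[1/n,n]$, there are random maps $\hat T_n$ and $\Psi_n$, which are fixed functions of the increments of $W$ after $r_n$, such that every admissible solution satisfies all of the following with probability at least $1-2^{-n}$:*

*(a) $y_n=\hat y_n$, where $\hat y_n=h_n\big(\theta_{r_n}^{i_{n+1}}/(r_nR_{n+1})\big)$;*

*(b) $y_{n-1}=T_n(y_n)$ and $T_n=\hat T_n$;*

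*(c) $\sup_{1/n\le s\le n}|\theta_s^{[n]}-\Psi_n(y_n)_s|\le2^{-n}$.*

*Proof.* All estimates below are uniform in $\lambda\in[1/n,n]$ and in the admissible solution. Each "high probability" can be made as close to one as required.

**Step 1: A pathwise comparison.** Fix finitely many laws $\pi_y$ on $\mathbb R^d$ with Gaussian tails, and numbers $S,L>0$ and $\eta\in(0,1)$. Let $\Psi^r(y)$ solve (2) with denoiser $m^{\pi_y}$ on $[r,S]$, starting from $0$ at time $r$. Set it to zero if it explodes.

The denoisers $m^{\pi_y}_s$ are Lipschitz on $\{|x|\le L+1\}$, uniformly for $s\in[0,S]$. So (4) and Grönwall's inequality give $\delta>0$, independent of $r$, with the following property. Let $\vartheta$ consist of $d$ coordinates of a solution driven by the same noise, and suppose that:

1. $\sup_{s\le S}|\vartheta_s|\le L$;
2. $\sup_{r\le s\le S}(r/s)^{\kappa-1}|\vartheta_r|\le\delta$;
3. the corresponding coordinates of its denoiser are within $\delta$ of $m_s^{\pi_y}(\vartheta_s)$ in $L^2(r,S)$.

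Then $\sup_{[r,S]}|\vartheta-\Psi^r(y)|\le\eta$. The statement is pathwise, so $y$ may be random.

For admissible solutions, condition 1 holds with high probability when $L$ is large, by (3) and (4). Condition 2 holds with high probability when $r$ is small, since $\mathbb E|\vartheta_r|^2=O(r)$ and $\kappa>\frac12$. These choices depend on the target only through a bound on the second moments of the $d$ coordinates.

**Step 2: Reading the previous level.** Given all other coordinates of $x_1$, the law of $x_1^{[n]}$ depends only on $y_n$. Call it $\pi_{n,y_n}$. These finitely many laws have Gaussian tails and depend only on $R_1,\dots,R_n$. By conditioning,
$$m_s^{[n]}(x)=\sum_y\mathbb P(y_n=y\mid Y_s=x)\,m_s^{\pi_{n,y}}(x^{[n]}).$$

Estimate $y_n$ from $x$ by $h_n(x^{i_{n+1}}/(sR_{n+1}))$. The variable $\xi_{n+1}$ has a density and $h_n$ is a step function. So the error probability tends to zero as $R_{n+1}\to\infty$, uniformly for $s\ge r>0$. This holds for the pair $(x_1,Y_s)$ directly, and for $(U,\theta_s)$ by Lemma 7(a).

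It follows that, at $x=\theta_s$, the weight of the true value $y_n$ in the sum tends to one in mean. The denoisers are bounded on bounded sets. So for fixed $r$ and $S$,
$$\int_r^S\big|m_s^{[n]}(\theta_s)-m_s^{\pi_{n,y_n}}(\theta_s^{[n]})\big|^2ds\to0\quad\text{in probability as }R_{n+1}\to\infty.\tag{16}$$
This is uniform in the later choices $R_{n+2},R_{n+3},\dots$.

**Step 3: Generating level $n$.** Choose $\eta>0$ so that, with high probability, all the finitely many $\Gamma_n(y)$ are more than $3\eta$ away from the jumps of $h_{n-1}$.

The process $\bar\theta_s=R_n\theta_{s/R_n^2}$ is admissible for the law of $x_1/R_n$. Use Step 1 on this time scale, with $d=1$ and $\pi_y=\mathrm N(u_ny,e^{2y})$. Take $S$ large and then $r$ small. By Lemma 7(a), and Step 1 applied to the exact scalar solutions, with high probability
$$|\bar\theta_S^{i_n}/S-\xi_n|\le\eta,\qquad\max_y|\Psi^r(y)_S/S-\Gamma_n(y)|\le\eta.$$
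These choices do not depend on the $R_j$. Define $\hat T_n(y)=h_{n-1}(\Psi^r(y)_S/S)$.

After rescaling, $\pi_{n,y}$ is the conditional law of $((R_j/R_n)\xi_j)_{j\le n}$. As $R_n\to\infty$, the last coordinate of its denoiser converges to the denoiser of $\mathrm N(u_ny,e^{2y})$. By dominated convergence, this holds uniformly on compact subsets of $[0,S]\times\mathbb R^n$.

Choose $R_n$ large in terms of $R_1,\dots,R_{n-1}$. Then (16) gives condition 3 of Step 1 with high probability for all sufficiently large $R_{n+1}$. Since $S\ge1$, we get $|\xi_n-\Gamma_n(y_n)|\le3\eta$ with high probability. This gives (b).

**Step 4: The remaining choices.** With $R_1,\dots,R_n$ fixed, use Step 1 on the original time scale, with the laws $\pi_{n,y}$, horizon $n$ and tolerance $2^{-n}$. Choose its starting time $r_n$ sufficiently small, and below $1/n$, $r_{n-1}$ and the time $r/R_n^2$ from Step 3. This defines $\Psi_n$. By Step 2, (a) and (c) hold with high probability for all sufficiently large $R_{n+1}$.

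Each $R_n$ is thus subject to finitely many lower bounds, all determined by earlier choices. Since $\sigma_i/c_i$ is unbounded, the induction can be carried out. ∎

### C.5 Conclusion of the Proof

Fix $\lambda$, and consider only levels $n$ with $\lambda\in[1/n,n]$. Admissible solutions exist by Lemma 7. The unused modes solve scalar linear equations and are fixed functions of $W$.

**Step 1: Uniqueness in law.** The law of $\hat y_n$ is fixed by admissibility, and $\hat y_n$ is independent of the increments of $W$ after $r_n$. So the joint law of $\Psi_n(\hat y_n)$ and those increments is the same for all admissible solutions. Let $n\to\infty$ and use Lemma 15(a) and (c). This determines the law of $(\theta,W)$.

**Step 2: The case $\lambda\in A$.** By (14), $\lambda\in I_k$ for infinitely many $k$. For such $k$, put $n=n_{k-1}$. Lemmas 14(ii) and 15(b) give
$$\mathbb P\big(y_n=\beta_{k-1}\Phi_k(0)\big)\ge1-2^{-k}-2^{-n}.$$
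By Lemma 15(c), every admissible solution is then the limit in probability of one fixed sequence of functions of $W$. It is therefore strong and pathwise unique.

**Step 3: The case $\lambda\notin A$.** Suppose $U$ is a function of $W$. By (14), fix a large $k$ with $\lambda\in J_j$ for all $j\ge k$. Put $n=n_{k-1}$ and $N=n_l$, where $l\to\infty$. The map
$$\hat T=\hat T_{n+1}\circ\cdots\circ\hat T_N$$
depends only on the increments of $W$ after $r_N$. By Lemma 15, $y_n=\hat T(\hat y_N)$ with probability at least $1-2^{-n}$.

The variable $y_n$ is a finitely valued function of $W$, and $r_N\downarrow0$. So, with probability $1-o(1)$, it equals a function $F_N$ of the increments after $r_N$. Let $\hat y'$ be a copy of $\hat y_N$ independent of everything else. Both $\hat y_N$ and $\hat y'$ are independent of those increments. Hence each of $\hat T(\hat y_N)$ and $\hat T(\hat y')$ equals $F_N$ with probability at least $1-2^{-n}-o(1)$, and
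$$\mathbb P\big(\hat T(\hat y_N)=\hat T(\hat y')\big)\ge1-2^{1-n}-o(1).\tag{17}$$

On the other hand, Lemmas 14(iv) and 15(a) give
$$\mathbb P(\hat y_N=\hat y')\le2/Q_{l+1}+2^{-N}=o(1).$$
For fixed inputs $y\ne y'$, replace each $\hat T_j$ by $T_j$, and apply Lemma 14(iii) to the independent blocks in turn. This gives
$$\mathbb P\big(\hat T(y)=\hat T(y')\big)\le2^{-n}+\sum_{j\ge k}3/Q_j\le2^{-n}+2^{1-k}.$$
Since $\hat T$ is independent of $(\hat y_N,\hat y')$, this contradicts (17). So $U$ is not a function of $W$, and no admissible solution is strong.

**Step 4: Finite-resolution samplers.** By Lemma 7(a), Lemma 7(c) and Step 1, $(U^{(N)},W)$ converges to $(U,W)$ in law, coordinatewise.

If $\lambda\in A$, then $U$ is a function of $W$. Approximating that function in probability by continuous ones upgrades the convergence to convergence in probability. As in the proof of Theorem 5, it then holds in $L^2(\Omega;H)$.

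If $\lambda\notin A$, a limit in probability along a subsequence would be a function of $W$ whose joint law with $W$ is that of $(U,W)$. Step 3 rules this out. ∎
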